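\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\pz}{\ensuremath{\text{player}_0}}
\newcommand{\po}{\ensuremath{\text{player}_1}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\cred}{\mathit{cr}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\refund}{\mathsf{refund}}

\begin{document}

\title{The Exact Memory of Energy Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an energy Muller game, a player must satisfy a Boolean combination of B\"uchi conditions without running out of energy. Her strategies need memory for both purposes. Even for parity conditions, the known bounds on this memory are far apart. With $n$ states, $d$ priorities, and maximal absolute weight $K$, the upper bound of Amram, Maoz, Pistiner, and Ringert is $d(n-1)K+1$, and the lower bound of Chatterjee and Doyen is $2(n-1)K+1$.

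We determine the exact worst-case memory of deterministic strategies that win without an increase in the initial credit, for every non-trivial Muller condition and every bound $D\geq1$ on the energy lost along a simple path. Here states may carry arbitrary sets of colors, and the memory is updated on edges. The answer is a recursion over the Zielonka tree that extends the formula of Dziembowski, Jurdzi\'nski, and Walukiewicz. It equals $(\lfloor d/2\rfloor+1)D+1$ for parity conditions with $d\geq2$ priorities, $k(2D+1)$ for GR(1) conditions with $k$ guarantees, and $(k+1)!\,D+k!$ for Streett conditions with $k$ pairs. For each of these conditions, the coefficient of $D$ is also the optimal coefficient of $nK$ as $n$ grows. When the energy level is truncated at $c\geq1$, the exact worst-case memory is $c+1$ times that of the Muller condition alone.
\end{abstract}

\maketitle

\section{Introduction}

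\emph{Energy games}~\cite{CdAHS03,BFLMS08} model a controller that spends and regains a resource and must never exhaust it. In synthesis, this requirement is usually combined with an $\omega$-regular specification. A winning strategy is then an implementation, and its \emph{memory} is the number of control states that the implementation needs.

For each requirement alone, the memory is well understood. The energy objective needs none. For \emph{Muller conditions}, which include the B\"uchi, parity, GR(1), Rabin, and Streett conditions, Dziembowski, Jurdzi\'nski, and Walukiewicz~\cite{DJW97} computed the exact worst-case memory $m_\F$ of each condition $\F$ from its Zielonka tree.

Less is known about the combination. Consider \emph{energy parity games} with $n$ states, $d$ priorities, and maximal absolute weight $K$. Chatterjee and Doyen~\cite{CD12} showed that a memory of size $dnK$ suffices and that $2(n-1)K+1$ may be necessary. In their work on the energy $\mu$-calculus, Amram, Maoz, Pistiner, and Ringert~\cite{AMPR20} lowered the upper bound to $d(n-1)K+1$, with no increase in the initial credit. Their strategy truncates the energy level at a sufficiently large bound and stores the truncated level. They also showed that every $\omega$-regular condition has such a bound, and proposed to extract finite-memory strategies from their fixed-point algorithms.

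We ask how small these strategies can be made, and we answer the question for all non-trivial Muller conditions. Strategies are deterministic throughout. \emph{Our contributions are the following.}

\begin{enumerate}
\item \textbf{Exact memory with unbounded accumulation.} Suppose that no simple path loses more than $D\geq1$ units of energy. We define a number $\mem(\F,D)$ by a recursion over the Zielonka tree of $\F$. A memory of this size always suffices to win without increasing the initial credit, and some game requires it (Thm.~\ref{thm:unbounded}). Setting $D=0$ in the recursion gives the formula of~\cite{DJW97}.

\item \textbf{Exact memory with bounded accumulation.} If the energy level is truncated at $c\geq1$, the worst-case memory is exactly $m_\F(c+1)$ (Thm.~\ref{thm:bounded}). Hence, storing the energy level in the states, as in~\cite[Def.~3.8]{AMPR20}, is optimal in the worst case for each of these conditions.
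\end{enumerate}

\noindent Since $D=(n-1)K$ is always admissible, we also obtain bounds in the usual parameters.

\begin{enumerate}\setcounter{enumi}{2}
\item \textbf{Leading constants.} For a fixed condition and growing $n$, we determine the coefficient of $nK$ in the worst-case memory up to a factor of two. We determine it exactly for a class of conditions that contains all those named above (Thm.~\ref{thm:nK}).

\item \textbf{Energy parity games.} For $d\geq2$, a memory of size $(\lfloor d/2\rfloor+1)(n-1)K+1$ suffices. For $n>4d$, a memory of size $(\lfloor d/2\rfloor+1)(n-4d)K$ may be necessary (Cor.~\ref{cor:parity}). Thus, the factor $d$ in~\cite[Cor.~4.4]{AMPR20} can be replaced with $\lfloor d/2\rfloor+1$, and with nothing smaller.
\end{enumerate}

To see why the two kinds of memory multiply, suppose that the controller must visit each of $k$ targets infinitely often. From a central state, she may try one of $k$ chargers. At charger $j$, her opponent either grants one unit of energy or concedes a visit to target $j$. She may also force a visit to any target by a round trip that costs $2D$. She wins by attending to the targets in turn. However, if the opponent concedes every target except $j$, she has to count $2D$ visits to charger $j$. The counters for different $j$ cannot share memory values, because they prescribe different moves in the central state. In the end she needs $k(2D+1)$ values. Our lower bounds nest this construction along the Zielonka tree.

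We state the results in Sect.~\ref{sec:results}, and derive the upper and lower bounds in Sect.~\ref{sec:upper} and Sect.~\ref{sec:lower}, respectively. The proofs rely on no external theorem.

\subsection{Related Work}

\subsubsection{Energy Games}
To our knowledge, the bounds of~\cite{CD12,AMPR20} quoted above are the best available for energy parity games. They coincide when $d=2$, and our formula agrees with them in this case. The strategies in both papers accumulate energy before they enter a subgame with fewer priorities. We use the same idea, with a finer count of the energy levels that have to be distinguished in each state.

Chatterjee, Randour, and Raskin~\cite{CRR14} proved exponential upper and lower bounds on the memory in multi-dimensional energy parity games. Le Roux, Pauly, and Randour~\cite{LPR18} studied when combinations of objectives preserve finite-memory determinacy, and obtained a memory linear in the bound for bounded energy parity games. Dantam and Mayr~\cite{DM26} recently showed that optimal randomized strategies in stochastic mean-payoff parity games may need as many memory values as there are even priorities. That result concerns a different model, and its bound does not depend on the weights.

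\subsubsection{Memory in Muller Games}
The tree that we use is due to Zielonka~\cite{Zie98}. The theorem of~\cite{DJW97} has counterparts for randomized strategies~\cite{Hor09} and for memories that read only colors~\cite{Cas22}, and it has been related to good-for-games automata~\cite{CCL22} and to universal graphs~\cite{CO23}. Hausmann, Lehaut, and Piterman~\cite{HLP24} derive symbolic fixed-point algorithms from the same tree.

We borrow three ideas from~\cite{Zie98,DJW97}: cycling through the children of a winning node, partitioning the states at a losing node, and letting the opponent answer a branch of the tree with a set of colors from another branch. Our lower-bound games differ from theirs in that they combine two selections of children, one that maximizes the memory of the Muller condition and one that maximizes the memory with energy. The energy level determines where a branch passes from one selection to the other.

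\section{Preliminaries}\label{sec:prelim}

For integers $a$ and $b$, we write $[a,b]$ for $\{a,\dots,b\}$.

\subsection{Energy Muller Games and Strategies}

Let $C$ be a finite set of colors. A \emph{Muller condition} is a family $\F\subseteq2^C$. It is \emph{non-trivial} if it is neither empty nor equal to $2^C$.

\begin{defi}[Energy Muller game]
An \emph{energy $\F$-game} $G=\langle(V=V_0\cup V_1,E),\chi,w\rangle$ consists of a finite directed graph in which every state has a successor, a partition of the states between \pz{} and \po, a coloring $\chi:V\to2^C$, and a weight function $w:E\to\mathbb Z$.
\end{defi}

A state may carry several colors or none, as in Emerson--Lei games~\cite{HLP24}. For $U\subseteq V$, let $\chi(U)=\bigcup_{v\in U}\chi(v)$. A \emph{play} is an infinite path in which the owner of the current state picks the next edge. It \emph{satisfies} $\F$ if the set of colors that occur infinitely often belongs to $\F$.

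Fix an upper bound $c\in\mathbb N\cup\{+\infty\}$ and a finite initial credit $c_0\leq c$. The \emph{energy level} starts at $c_0$, and an edge of weight $a$ changes it from $x$ to $\min\{c,x+a\}$. A strategy for \pz{} \emph{wins from $v$ w.r.t.\ $c$ for $c_0$} if every play from $v$ that is consistent with it satisfies $\F$ and has only non-negative energy levels. If no upper bound is mentioned, then $c=+\infty$.

A strategy has \emph{a memory of size $q$} if it is given by a set $Q$ of $q$ values, an initial value, an update function $Q\times E\to Q$, and a next-move function $Q\times V_0\to E$. This is the model of, e.g.,~\cite{SWZ19}, and in it $c+1$ values suffice to track the energy level under $c$. Our lower bounds apply a fortiori to update functions that read only states.

The \emph{loss} of $G$, $\loss(G)$, is the maximum of $-w(\pi)$ over all paths $\pi$ that repeat no state, where $w(\pi)$ is the total weight of $\pi$. If $G$ has $n$ states and weights in $[-K,K]$, then $0\leq\loss(G)\leq(n-1)K$.

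The games of~\cite{AMPR20} may have deadlocks. These can be removed without changing the loss. A deadlock for \pz{} receives a self-loop of weight $-1$. A deadlock for \po{} receives a self-loop of weight $0$ and is recolored with a set in $\F$.

\subsection{Zielonka Trees}

Call a set of colors \emph{winning} if it belongs to $\F$, and \emph{losing} otherwise.

\begin{defi}[Zielonka tree]
The root of the \emph{Zielonka tree} of $\F$ is labeled $C$. A node with a winning (resp.\ losing) label has one child for each maximal losing (resp.\ winning) subset of that label, and the child is labeled with that subset.
\end{defi}

In set-theoretic expressions, a node stands for its label, and we write $C$ for the root. Distinct nodes may have equal labels. We use two immediate facts.
\begin{enumerate}
\item[(Z1)] A subset of a node $N$ that is contained in no child of $N$ is winning if and only if $N$ is winning.
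\item[(Z2)] The labels of distinct siblings are incomparable.
\end{enumerate}

\section{The Memory of a Muller Condition with Energy}\label{sec:results}

This section defines the quantities that appear in our bounds and states the results.

\begin{defi}[Memory numbers]\label{def:numbers}
Let $D\in\mathbb N$. We assign three numbers $m(N)$, $M_D(N)$, and $\lambda(N)$ to each node $N$ of the Zielonka tree.
\begin{itemize}
\item If $N$ is a leaf, then $m(N)=M_D(N)=1$ and $\lambda(N)=0$.
\item If $N$ is a winning node with children $N_1,\dots,N_k$, where $k\geq1$, then
\begin{gather*}
m(N)=\sum_j m(N_j),\qquad \lambda(N)=m(N)+\sum_j\lambda(N_j),\\
M_D(N)=D\cdot m(N)+\sum_j M_D(N_j).
\end{gather*}
\item If $N$ is a losing node that is not a leaf, then each of the three numbers is the maximum of that number over the children of $N$.
\end{itemize}
Finally, let $m_\F=m(C)$, $\kappa_\F=m(C)+\lambda(C)$, and
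\[\mem(\F,D)=D\cdot m(C)+M_D(C).\]
\end{defi}

The maxima at a losing node may be attained by different children. By induction, $M_0=m$ and $\lambda D\leq M_D\leq\lambda D+m$. Therefore,
\begin{equation}\label{eq:linear}
\kappa_\F D\leq\mem(\F,D)\leq\kappa_\F D+m_\F.
\end{equation}
We call $\F$ \emph{uniform} if the children of each losing node have isomorphic subtrees, ignoring labels. In this case, the second inequality in Eq.~\ref{eq:linear} is an equality.

\begin{thm}[Unbounded accumulation]\label{thm:unbounded}
Let $\F$ be a non-trivial Muller condition, and let $D\geq1$.
\begin{enumerate}
\item Consider an energy $\F$-game of loss at most $D$. If \pz{} wins from a state for an initial credit $c_0$, then she wins from it for $c_0$ with a memory of size $\mem(\F,D)$.
\item In some energy $\F$-game of loss $D$, she wins from some state for the initial credit $0$, but not with a memory of size less than $\mem(\F,D)$. If $C\in\F$, then a smaller memory does not suffice for any initial credit.
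\end{enumerate}
\end{thm}

\begin{thm}[Bounded accumulation]\label{thm:bounded}
Let $\F$ be a non-trivial Muller condition, and let $c\geq1$ be finite. If \pz{} wins from a state of an energy $\F$-game w.r.t.\ $c$ for $c_0$, then she does so with a memory of size $m_\F(c+1)$. For some game and state, with $c_0=0$, this size is necessary.
\end{thm}

Let $\mathit{Mem}_\F(n,K)$ be the least memory size that suffices to win, without increasing the initial credit, in all energy $\F$-games with at most $n$ states and weights in $[-K,K]$.

\begin{thm}[States and weights]\label{thm:nK}
For every non-trivial Muller condition $\F$, there is a number $n_0$ such that for all $n>n_0$ and $K\geq1$,
\[\tfrac12\,\kappa_\F(n-n_0)K\leq\mathit{Mem}_\F(n,K)\leq\kappa_\F(n-1)K+m_\F.\]
If $\F$ is uniform, the factor $\frac12$ can be omitted.
\end{thm}

The standard conditions are uniform, and their values are as follows, for $d\geq2$ and $k\geq1$.

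\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
Condition & $m_\F$ & $\kappa_\F$ & $\mem(\F,D)$\\\hline
co-B\"uchi & $1$ & $1$ & $D+1$\\
parity, priorities $[0,d-1]$ & $1$ & $\lfloor d/2\rfloor+1$ & $(\lfloor d/2\rfloor+1)D+1$\\
Rabin, $k$ pairs & $1$ & $k+1$ & $(k+1)D+1$\\
generalized B\"uchi, $k$ targets & $k$ & $2k$ & $k(2D+1)$\\
GR(1), $k$ guarantees & $k$ & $2k$ & $k(2D+1)$\\
Streett, $k$ pairs & $k!$ & $(k+1)!$ & $(k+1)!\,D+k!$
\end{tabular}
\end{center}

To verify the table, recall the trees. A parity condition asks that the least priority seen infinitely often be even. We take all priorities except the largest as colors, and regard uncolored states as having the largest priority. A state with several colors acts as a state with the least of them. For consecutive priorities, the tree is a path with one node per priority, and its winning non-leaf nodes correspond to the even priorities other than the largest. The co-B\"uchi condition is the case of priorities $\{1,2\}$.

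For generalized B\"uchi and GR(1) conditions, each child of the root omits one target or guarantee. Its children, if any, also omit one assumption and are leaves. For Streett conditions, each child of the root omits the response of one pair. Its only child also omits the request of that pair, and is the root of the tree for $k-1$ pairs. Rabin conditions have the same tree, with winning and losing exchanged.

For parity conditions, $n_0$ is linear in $d$, so the bounds remain tight when $d$ grows with $n$.

\begin{cor}\label{cor:parity}
Let $d\geq2$ and $K\geq1$. Consider energy parity games with at most $n$ states, at most $d$ different priorities, and weights in $[-K,K]$. A memory of size
\[(\lfloor d/2\rfloor+1)(n-1)K+1\]
suffices to win without increasing the initial credit. If $n>4d$, then some such game has a winning state from which, for any initial credit, every winning strategy needs a memory of size at least
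\[(\lfloor d/2\rfloor+1)(n-4d)K.\]
\end{cor}

In particular, the worst-case memory is $\Theta(dnK)$ throughout the range $n\geq5d$. The corollary also limits the sufficient bound $d(n-1)K$ of~\cite[Lem.~4.3]{AMPR20}. A sufficient bound $c$ yields a memory of size $c+1$, so for $n>4d$ it cannot be less than $(\lfloor d/2\rfloor+1)(n-4d)K-1$.

Finally, the upper bounds apply to the weighted game structures of~\cite{AMPR20} with Muller conditions. In the explicit game of a structure with $N$ states, every edge of non-zero weight enters one of these $N$ states. Hence, one may take $D=NK$.

\section{A Sufficient Memory Size}\label{sec:upper}

In this section, we prove the upper bounds by induction on the Zielonka tree. The induction concerns parts of a game that a play may leave, provided that it leaves with enough energy. Following~\cite{AMPR20}, we describe such requirements by \emph{energy functions} $e:V\to\mathbb N\cup\{+\infty\}$. We write $\|e\|$ for the largest finite value of $e$, or $0$ if there is none. The proofs of the lemmas and the proposition are given in Appx.~\ref{app:upper}.

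\subsection{Tasks}

\begin{defi}[Task]
A \emph{task} in $G$ is a pair $(U,e)$ of a set $U\subseteq V$ and an energy function $e$. In a task, a play is stopped at its first state outside $U$. It \emph{fulfills} the task for a given initial credit if the following hold:
\begin{itemize}
\item At every position, including the last one if the play is stopped, the energy level is at least the value of $e$ in the current state.
\item If the play is never stopped, it satisfies $\F$.
\end{itemize}
A strategy fulfills the task if all plays consistent with it do. The energy function $\cred_{G,U,e}$ maps each state to the least credit for which some strategy for \pz{} fulfills the task from that state, and to $+\infty$ if there is none. The task is \emph{stable} if $\cred_{G,U,e}(v)=e(v)<+\infty$ for all $v\in U$.
\end{defi}

Clearly, $\cred_{G,U,e}\geq e$, with equality outside $U$. A strategy that fulfills a task also does so for every larger credit. Since $\F$ does not depend on finite prefixes, the continuation of such a strategy after any prefix fulfills the task as well. This gives the following fact.
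\begin{enumerate}
\item[(R)] If a strategy fulfills $(U,e)$, then whenever a play consistent with it is in a state $v$, the energy level is at least $\cred_{G,U,e}(v)$.
\end{enumerate}

The first lemma extends the bound $(n-1)K$ on the initial credit from~\cite{CD12}.

\begin{lem}\label{lem:credit}
Every task satisfies $\|\cred_{G,U,e}\|\leq\|e\|+\loss(G)$.
\end{lem}

The second lemma treats losing nodes. It says that once \pz{} has enough energy, she can commit to one child in each state, regardless of the precise energy level.

\begin{lem}\label{lem:blocks}
Let $Y$ be a losing node, and let $(U,e)$ be a stable task in $G$ with $\chi(U)\subseteq Y$. There are a partition of $U$ into blocks $U_1,\dots,U_p$ and a game $G'$, obtained from $G$ by deleting edges that leave $V_0$-states, such that:
\begin{enumerate}
\item No edge of $G'$ leads from a block to a later block.
\item Each block $U_i$ is a single state without a self-loop in $G'$, or $\chi(U_i)$ is contained in a child of $Y$.
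\item $\cred_{G',U,e}$ is finite on $U$.
\end{enumerate}
\end{lem}

\subsection{Controllers}

We count the memory separately in each state.

\begin{defi}[Controller]
A \emph{controller} on $U$ has, for each $v\in U$, a finite set $Q_v$ of \emph{locations}, one of which is the \emph{entry} of $v$. A location in $Q_v$ enables one outgoing edge of $v$ if $v\in V_0$, and all of them if $v\in V_1$. For each enabled edge $(v,v')$ with $v'\in U$, it specifies a next location in $Q_{v'}$. The controller \emph{realizes} $(U,e)$ if, for each $v\in U$, all plays that it generates from the entry of $v$ fulfill $(U,e)$ for the credit $e(v)$.
\end{defi}

By numbering the locations in each $Q_v$ from $1$, we turn a controller into a strategy with a memory of size $\max_v|Q_v|$.

\begin{prop}\label{prop:controller}
Let $\loss(G)\leq D$, where $D\geq0$. Let $N$ be a node, and let $(U,e)$ be a stable task with $\chi(U)\subseteq N$. Suppose that one of the following holds for a number $B$:
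\begin{enumerate}
\item $N$ is winning and $B\geq\|e\|$.
\item $N$ is losing and $B\geq\|\cred_{G',U,e}\|$, for a game $G'$ as in Lem.~\ref{lem:blocks}.
\end{enumerate}
Then some controller realizes $(U,e)$ and satisfies, for all $v\in U$,
\[|Q_v|\leq m(N)\,(B-e(v))+M_D(N).\]
\end{prop}

By Lem.~\ref{lem:credit}, every $B\geq\|e\|+D$ is admissible in the second case. The term $-e(v)$ is the reason that the count is exact. If a subgame requires much energy in $v$, then many levels must be counted in $v$ before the subgame is entered, but correspondingly fewer are counted inside it.

\begin{proof}[Proof of the upper bounds in Sect.~\ref{sec:results}]
We begin with Thm.~\ref{thm:unbounded}. Let $e=\cred_{G,V,0}$ give the minimum initial credits, and let $U$ be the set of states where $e$ is finite. By (R), the task $(U,e)$ is stable, and by Lem.~\ref{lem:credit}, $\|e\|\leq D$. A play that fulfills this task never leaves $U$, so it is winning.

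We claim that Prop.~\ref{prop:controller} applies to the root with $B=D$. This is clear if the root is winning. Otherwise, take $G'$ from Lem.~\ref{lem:blocks}. A strategy that wins in $G'$ also wins in $G$, so by (R) it fulfills $(U,e)$. Hence, $\cred_{G',U,e}=\cred_{G',V,0}$, and by Lem.~\ref{lem:credit} the finite values of this function are at most $D$. In both cases, we obtain $|Q_v|\leq D\cdot m(C)+M_D(C)$, as required.

The upper bound in Thm.~\ref{thm:nK} follows by Eq.~\ref{eq:linear}. For Cor.~\ref{cor:parity}, merge neighboring priorities of equal parity, so that all priorities lie in $[0,d-1]$ or in $[1,d]$. Both trees are paths with at most $\lfloor d/2\rfloor$ winning non-leaf nodes.

For Thm.~\ref{thm:bounded}, form a game on $V\times[-1,c]$ with inherited owners and colors, in which all weights are $0$. Each edge $(v,v')$ of $G$ and each $x\geq0$ give an edge from $(v,x)$ to $(v',\max\{-1,\min\{c,x+w(v,v')\}\})$. The states $(v,-1)$ have only self-loops. Let $U$ consist of the pairs $(v,x)$ such that \pz{} wins from $v$ w.r.t.\ $c$ for $x$, and let $e$ be $0$ on $U$ and $+\infty$ elsewhere. This task is stable. Prop.~\ref{prop:controller} with $B=D=0$ gives at most $m_\F$ locations for each pair, and thus at most $m_\F(c+1)$ for each state of $G$.
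\end{proof}

\section{Games That Require This Memory}\label{sec:lower}

We now construct the games for the lower bounds. Fix a non-trivial condition $\F$ and $D\geq1$. The proofs of the two lemmas of this section are given in Appx.~\ref{app:lower}.

Call a losing node \emph{final} if all its children are leaves. This includes the losing leaves. A final node has no losing proper descendant, and satisfies $m=M_D=1$ and $\lambda=0$.

Suppose first that the root is final. Then $C\notin\F$, $\emptyset\in\F$, $m_\F=\kappa_\F=1$, and $\mem(\F,D)=D+1$. Take a \pz{} state with the colors $C$ and a self-loop of weight $1$. Add an edge of weight $-D$ from it to an uncolored state with a self-loop of weight $0$. For the credit $0$, \pz{} wins from the first state, even w.r.t.\ the upper bound $D$. She must visit this state at least $D+1$ times and then leave it, so her memory values at these visits are distinct. This game serves for all three theorems, and from now on we assume that the root is not final.

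\subsection{Offers and Replies}

The construction has three variants. Variant~A proves Thm.~\ref{thm:unbounded}, variant~B avoids large positive weights, and variant~C proves Thm.~\ref{thm:bounded}.

For each losing node $Y$ that is not final, we fix two non-leaf children, $\alpha(Y)$ and $\beta(Y)$, which may coincide. The first satisfies $m(\alpha(Y))=m(Y)$. In variant~A, the second satisfies $M_D(\beta(Y))=M_D(Y)$. In variants B and~C, we take $\beta=\alpha$. Such children exist, because leaves have the least possible values of $m$ and $M_D$.

The \emph{branch} of a final node $b$ is the path from the root to $b$. We denote its losing nodes, from the top down, by $Y_0(b),\dots,Y_{h(b)-1}(b)=b$, and the parent of $Y_j(b)$ by $X_j(b)$. If the root is losing, then $X_0(b)$ does not exist.

\begin{defi}[Offers and modes]
An \emph{offer} of \emph{level} $i$ is a pair $(i,b)$, where $b$ is a final node and $i\in[0,h(b)]$, such that the branch of $b$ continues from each $Y_j(b)\neq b$ to its $\beta$-child if $j<i$, and to its $\alpha$-child if $j\geq i$. The offer is \emph{terminal} if $i=h(b)$. Otherwise, its \emph{mode} is $Y_i(b)$.
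\end{defi}

Thus, the modes are the losing nodes that are reached from the root by taking $\beta$-children at losing nodes and arbitrary children at winning nodes. By the choice of $\alpha$, each mode $Y$ is the mode of exactly $m(Y)$ offers. There is one terminal offer for each final mode.

The next table declares some offers \emph{near}; the others are \emph{far}. It also assigns a \emph{price} $r(Y)$ to each mode. The third column is used in Def.~\ref{def:game}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l|l|c}
 & near offers & escapes to $\pay$ & $r(Y)$ for $Y\neq C$ & $r(C)$, if losing\\\hline
A & level $0$ & anchored at $C$ & $2$ if a child of $C$, else $1$ & $1$\\
B & non-terminal & all & $2$ if final, else $1$ & $0$\\
C & non-terminal & none & $1$ if final, else $0$ & $0$
\end{tabular}
\end{center}

\begin{defi}[The offer game]\label{def:game}
The states of \po{} are the offers. The states of \pz{} are $\hub$, $\pay$, $\gate$, a state $\refund$ in variant~A only, and the \emph{displays} $(S,t)$, where $S$ is the label of a node and $t$ is $\hub$, $\pay$, or (in variant~A) $\refund$. The display $(S,t)$ has the colors $S$ and a single edge, to $t$. All other states are uncolored.

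There are edges from $\hub$ to $\pay$ and to every near offer, and from $\gate$ to $\hub$ and to every far offer. There is an edge of weight $-D$ from $\pay$ to $\gate$, and an edge of weight $D$ from $\refund$ to $\hub$.

The edges that leave an offer $(i,b)$ are its \emph{replies}. For each label $S$, there is at most one reply that \emph{displays} $S$, namely an edge to some $(S,t)$. We say that it \emph{leads to} $t$. The reply depends on the \emph{anchor} of $S$, which is the lowest node on the branch of $b$ that contains $S$.
\begin{itemize}
\item If the anchor is $Y_j(b)$ with $j\geq i$, the reply is a \emph{gift} and has weight $1$.
\item If the anchor is $X_j(b)$ with $j\geq i$, the reply is a \emph{pass}.
\item If the anchor is $X_j(b)$ with $j<i$, the reply is an \emph{escape}.
\item If the anchor is $Y_j(b)$ with $j<i$, no reply displays $S$.
\end{itemize}
Gifts and passes lead to $\hub$ if the offer is near, and to $\refund$ if it is far. The escapes listed in the table lead to $\pay$, and the other escapes lead to $\hub$. All unspecified weights are $0$.
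\end{defi}

Every offer $(i,b)$ has a reply, since the parent of $b$ can be displayed. All replies to a terminal offer are escapes, so variants B and~C do not need $\refund$. The game has only one negative edge, so its loss is $D$.

\subsection{Winning and Counting}

The first lemma shows that \pz{} wins. She walks down the tree, sets aside $r(Y)D$ units of energy for each losing node $Y$ that she meets, and takes as her mode the first one that she cannot afford.

\begin{lem}\label{lem:wins}
In each variant, \pz{} wins from $\hub$ for the initial credit $0$. In variant~C, she also does so w.r.t.\ the upper bound $D$.
\end{lem}

Now fix any finite-memory strategy $g$ that wins from $\hub$ for the credit $0$. If the root is winning, we allow any initial credit. Consider a memory value that $g$ has in $\hub$ on some consistent play. This value determines the play up to the next offer, and an offer is reached because the cycle through $\hub$, $\pay$, and $\gate$ is negative. Let $Q(o)$ be the set of such values for which the next offer is $o$. The sets $Q(o)$ are pairwise disjoint.

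\begin{lem}\label{lem:count}
If $o=(j,b)$ is an offer with mode $Y$, then $|Q(o)|\geq r(Y)D$. In variants A and~C, if moreover $Y$ is final, then the terminal offer $\bar o=(j+1,b)$ satisfies $|Q(o)|+|Q(\bar o)|\geq r(Y)D+1$.
\end{lem}

\begin{proof}[Proof of the lower bounds in Sect.~\ref{sec:results}]
Let $f$ be the number of final modes, and let $\Sigma$ be the sum of $m(Y)$ over all modes other than the root. We sum the bounds of Lem.~\ref{lem:count} over all non-terminal offers.

In variant~A, unfolding Def.~\ref{def:numbers} along the $\beta$-children gives $M_D(C)=D\Sigma+f$. Moreover, $\sum_Ym(Y)r(Y)=\Sigma+m(C)$, where the sum is over all modes. The extra term $m(C)$ comes from the children of the root if the root is winning, and from the root itself otherwise. Therefore, the memory of $g$ has size at least
\[D(\Sigma+m(C))+f=\mem(\F,D).\]
This proves Thm.~\ref{thm:unbounded}.

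In variant~C, we have $f=m_\F$, because $\beta=\alpha$. Hence, the size is at least $m_\F(D+1)$. A strategy that wins w.r.t.\ a finite upper bound also wins w.r.t.\ $+\infty$, so taking $D=c$ proves Thm.~\ref{thm:bounded}.

In variant~B, the size is at least $D(\Sigma+f)$. If $\F$ is uniform, then $\Sigma=\lambda(C)$ and $f=m_\F$, so this equals $\kappa_\F D$.

For Thm.~\ref{thm:nK}, let $D=LK$, and replace the edges that leave $\pay$ and $\refund$ with paths of $L$ edges of weight $-K$ and $K$, respectively, through new uncolored states. If the root is final, subdivide the negative edge of the two-state game in the same way. Then \pz{} still wins. She needs no less memory, since the updates along such a path can be composed into one. Before the replacement, the number of states is at most some $n_0$ that depends only on $\F$. To stay within $n$ states, take $L=\lceil(n-n_0)/2\rceil$ in variant~A and apply Eq.~\ref{eq:linear}. In variant~B and in the two-state game, only one edge is replaced, so we may take $L=n-n_0$.

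For Cor.~\ref{cor:parity}, use variant~B for the priorities $[0,d-1]$. The root is winning, so the bound holds for every initial credit. Besides $\hub$, $\pay$, and $\gate$, the game has $\lfloor d/2\rfloor+1$ offers and $2d$ displays. These are at most $4d+1$ states, and the replacement adds $L-1$. Hence, we may take $L=n-4d$.
\end{proof}

\section{Conclusion}

We have determined the worst-case memory of deterministic strategies for every non-trivial Muller condition combined with an energy objective. It is $\mem(\F,D)$ for games of loss at most $D$ when the initial credit may not be increased, and $m_\F(c+1)$ when the energy level is truncated at $c$. The lower bounds apply to any method of synthesizing such strategies, including the extraction from fixed-point iterations proposed in~\cite{AMPR20}. For energy parity games, the optimal coefficient of $nK$ is $\lfloor d/2\rfloor+1$.

\subsection*{Future Work}
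For conditions that are not uniform, Thm.~\ref{thm:nK} leaves a factor of two, because variant~A spends half of its states on the refund. We do not know whether this can be avoided. Our results also do not give the exact memory for $\omega$-regular conditions that are not Muller conditions, or for randomized strategies.

\appendix

\section{Proofs of Sect.~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lem.~\ref{lem:credit}]
Write $\cred$ for $\cred_{G,U,e}$, and let $\cred(v)$ be finite. Call an edge $(u,u')$ with $u\in U$ \emph{tight} if $\cred(u)+w(u,u')=\cred(u')<+\infty$. Let $T$ be the set of states that are reachable from $v$ along tight edges, including $v$. If $\cred(u)=e(u)$ for some $u\in T$, then a simple path $\pi$ of tight edges from $v$ to $u$ gives
\[\cred(v)=e(u)-w(\pi)\leq\|e\|+\loss(G).\]

Otherwise, $\cred>e$ on $T$, and so $T\subseteq U$. We derive a contradiction by showing that the credit $\cred(v)-1$ suffices. With this credit, let \pz{} follow a strategy $g$ that fulfills the task from $v$ for $\cred(v)$. By (R), the energy level in a state $u$ is at least $\cred(u)-1$. As long as equality has held at every position, the play has used only tight edges, so $u\in T$ and the level is at least $e(u)$. At the first position where the level is at least $\cred(u)$, she switches to a strategy that fulfills the task from $u$ for $\cred(u)$. If there is no such position, the play stays in $U$ and is consistent with $g$, so it satisfies $\F$. In either case, the task is fulfilled.
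\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:blocks}]
Suppose that $U_1,\dots,U_{i-1}$ have been chosen, and that the remainder $R=U\setminus(U_1\cup\dots\cup U_{i-1})$ is not empty. Take $u\in R$ and a strategy $g_i$ that fulfills $(U,e)$ from $u$ for $e(u)$. By a \emph{history}, we mean a finite path from $u$ that is consistent with $g_i$ and stays in $R$. For a history $\rho$, let $A(\rho)$ be the set of last states of the histories that extend $\rho$, including $\rho$ itself. Choose $\rho$ so that $A(\rho)$ is minimal under inclusion, and let $U_i=A(\rho)$. Then $A(\rho')=U_i$ for every history $\rho'$ that extends $\rho$. We distinguish two cases.

\smallskip\noindent\textbf{Case 1: Some history $\rho'$ that extends $\rho$ cannot be extended to a longer history.}
Then $U_i$ consists of the last state of $\rho'$, and every move that $g_i$ permits after $\rho'$ leaves $R$. We replace $\rho$ with $\rho'$ and call the block \emph{transient}.

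\smallskip\noindent\textbf{Case 2: Every history that extends $\rho$ can be extended to a longer one.}
By extending $\rho$ repeatedly, we obtain an infinite play that is consistent with $g_i$, stays in $R$, and visits exactly the states of $U_i$ infinitely often. Hence, $\chi(U_i)$ is a winning subset of $Y$, and is contained in a child of $Y$.

\smallskip
When the partition is complete, we obtain $G'$ by deleting all edges from a block to a later block, and all self-loops of transient blocks. Each $v\in U_i$ is the last state of a history that extends $\rho$. The moves that $g_i$ permits after such a history either stay in $U_i$ or leave $R$, and in a transient block they leave $R$. None of them is deleted. Thus, the states of $V_1$ keep all their edges, and the states of $V_0$ keep at least one. This proves items (1) and~(2).

We prove item (3) by induction on $i$. Let $v\in U_i$, and let $x$ be the energy level after a history that extends $\rho$ and ends in $v$. Let $z$ be the maximum of $\cred_{G',U,e}$ over the earlier blocks, or $0$ if $i=1$. From $v$, with the credit $x+z$, \pz{} plays as $g_i$ does after this history, until the play leaves $U_i$. This uses only edges of $G'$, and the energy level in each state $v'$ is at least $e(v')+z$. If the play stays in $U_i$ or leaves $U$, it fulfills the task. Otherwise, it enters an earlier block with a level of at least $z$, and she continues by the induction hypothesis.
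\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:controller}]
We use induction on the height of $N$, for all games and tasks simultaneously, and we run the induction twice. The first pass assumes that all weights are $0$ and that $B=D=0$, so that the claimed bound is $m(N)$. These assumptions are preserved in every use of the induction hypothesis. The second pass treats the general case. It appeals to the first at one point, which is vacuous in the first pass.

Call an edge $(v,v')$ \emph{safe} if $e(v)+w(v,v')\geq e(v')$. Since the task is stable, every state in $U\cap V_0$ has a safe edge, and all edges that leave a state in $U\cap V_1$ are safe.

\smallskip\noindent\textbf{Case 1: $N$ is a winning leaf.}
Use one location for each state, and enable only safe edges. By (Z1), every subset of $N$ is winning, so this controller realizes the task. The claimed bound is at least $1$.

\smallskip\noindent\textbf{Case 2: $N$ is winning and has children $Y_1,\dots,Y_k$.}
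Let $W_j=\{v\in U\mid\chi(v)\subseteq Y_j\}$. The task $(W_j,e)$ is stable. By Lem.~\ref{lem:credit}, the induction hypothesis applies to it and $Y_j$ with $B+D$ in place of $B$. It yields a controller with at most
\begin{equation}\label{eq:phase}
m(Y_j)(B+D-e(v))+M_D(Y_j)
\end{equation}
locations for each $v\in W_j$.

The new controller has $k$ phases and starts in phase $1$. In phase $j$, it runs the controller for $(W_j,e)$, from the entry of the current state, while the play is in $W_j$. For each $v\in U\setminus W_j$, phase $j$ has a single location. This location enables only safe edges, and after the move it starts the next phase in cyclic order. Since the value in Eq.~\ref{eq:phase} is at least $1$ for every $v\in U$, summing over $j$ gives
\[|Q_v|\leq m(N)(B-e(v))+D\cdot m(N)+\sum_jM_D(Y_j)=m(N)(B-e(v))+M_D(N).\]

The energy level never falls below the value of $e$ in the current state. Consider a play that stays in $U$. If it eventually stays in one phase, it satisfies $\F$ by the induction hypothesis. Otherwise, for each $j$, it sees colors outside $Y_j$ infinitely often, and it satisfies $\F$ by (Z1).

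\smallskip\noindent\textbf{Case 3: $N$ is losing.}
Let $U_1,\dots,U_p$ be the blocks associated with $G'$, and let $e'=\cred_{G',U,e}$. Then $e\leq e'\leq B$ on $U$, and $e'=e$ outside $U$. The controller has two parts. The \emph{upper part} is used once the energy level has reached the value of $e'$ in the current state, and the \emph{lower part} is used until then.

We first construct the upper part. By (R), each task $(U_i,e')$ is stable in $G'$. If $U_i$ is a single state without a self-loop, one location realizes this task. Otherwise, $\chi(U_i)$ is contained in a child $X$ of $N$. As $\loss(G')\leq D$ and $\|e'\|\leq B$, the induction hypothesis applies to $X$ with the same $B$. Since $m(X)\leq m(N)$ and $M_D(X)\leq M_D(N)$, in both cases we use at most
\begin{equation}\label{eq:upperpart}
m(N)(B-e'(v))+M_D(N)
\end{equation}
locations for each $v\in U_i$. When the play enters another block, the upper part moves to the entry of the current state in the controller of that block. The index of the block decreases at each such move, so an infinite play eventually stays in one block. Hence, the upper part realizes $(U,e')$ in $G'$. It also does so in $G$, because \po{} has the same moves in both games.

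The lower part stores the energy level. Let
\[P=\{(v,x)\mid v\in U,\ e(v)\leq x<e'(v)\}.\]
In the first pass, $P$ is empty and there is nothing to construct. In the second pass, we form an auxiliary game in which all weights are $0$. For each $(v,x)\in P$ and each edge $(v,v')$ of $G$, it has an edge from $(v,x)$ to $(v',x+w(v,v'))$. Its states are the pairs that occur in these edges, with inherited owners and colors, and those outside $P$ have only a self-loop. Let $\hat e(v,x)$ be $0$ if $x\geq e(v)$, and $+\infty$ otherwise.

The task $(P,\hat e)$ is stable, since from $(v,x)$ \pz{} can copy a strategy that fulfills $(U,e)$ from $v$ for $x$. By Lem.~\ref{lem:credit} and the first pass, it is realized with at most $m(N)$ locations for each pair. We regard the locations of $(v,x)$ as locations of $v$. This gives at most
\begin{equation}\label{eq:lowerpart}
m(N)(e'(v)-e(v))
\end{equation}
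further locations for $v$. A play that stays in $P$ satisfies $\F$. A play that leaves $P$ does so in a pair $(v,x)$ with $x\geq e(v)$. Then either $v\notin U$ and the task $(U,e)$ is fulfilled, or $x\geq e'(v)$ and we move to the entry of $v$ in the upper part.

The entry of $v$ in the combined controller is the entry of $(v,e(v))$ if this pair is in $P$, and the entry of $v$ in the upper part otherwise. This controller realizes $(U,e)$, and the sum of Eq.~\ref{eq:upperpart} and Eq.~\ref{eq:lowerpart} is the claimed bound.
\end{proof}

\section{Proofs of Sect.~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lem.~\ref{lem:wins}]
Whenever $Y_0(b),\dots,Y_{i-1}(b)$ are modes, let
\[\theta_i(b)=D\sum_{l<i}r(Y_l(b)).\]

The strategy keeps a pointer to a child of each winning non-leaf node, and plays in rounds from $\hub$ to $\hub$. At the start of a round with energy level $x$, \pz{} walks from the root to a final node $b$ with a budget of $x$. At a winning node, she follows the pointer. At a losing node $Y$, she deducts $r(Y)D$ from the budget and, unless $Y$ is final, continues to $\beta(Y)$. From the first losing node for which the budget is insufficient, she makes no more deductions and takes $\alpha$-children instead. If she made $i$ deductions, then $(i,b)$ is an offer with $\theta_i(b)\leq x$. If it is not terminal, then also $x<\theta_{i+1}(b)$.

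She moves to this offer, through $\pay$ and $\gate$ if it is far. After the reply, she returns to $\hub$ without making another offer. If the anchor of the reply is a winning node, she advances its pointer in cyclic order.

\smallskip\noindent\textbf{The energy objective.}
A round with a gift gains $1$, and a round with a pass leaves the level unchanged. A round with an escape, anchored at $X_j(b)$, costs $D$ if the offer is far, and a further $D$ if the escape leads to $\pay$. This cost is at most $\theta_i(b)-\theta_j(b)$:
\begin{itemize}
\item In variant~A, the offer is far, and the cost is $r(Y_j(b))D$.
\item In variants B and~C, the cost for a terminal offer is $r(Y_{i-1}(b))D$.
\item For a non-terminal offer, the cost is $D\leq r(Y_j(b))D$ in variant~B, and $0$ in variant~C.
\end{itemize}
Hence, such a round ends with a level of at least $\theta_j(b)\geq0$. Every far offer has $\theta_i(b)\geq D$, so the level is also non-negative during each round. In variant~C, the level increases only by gifts, which occur only when $x<\theta_{i+1}(b)\leq D$. Thus, in this variant the level never exceeds $D$.

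\smallskip\noindent\textbf{The Muller condition.}
Consider a play consistent with the strategy. Let $N$ be the lowest node whose subtree contains the anchors of all but finitely many rounds. We discard an initial segment, so that all anchors lie in this subtree. Then all displayed sets are subsets of $N$, all offered branches pass through $N$, and the pointers of the proper ancestors of $N$ do not move.

Suppose that $N$ is losing, say $N=Y_j(b)$ for every offered $b$. Assume first that some offer has level $i>j$, so that $x\geq\theta_{j+1}(b)$. No reply to it is anchored at $N$. Hence, $N$ is not final and the anchor lies in the subtree of $\beta(N)$. If the reply is an escape, its anchor is $X_l(b)$ with $l\geq j+1$. Thus, the round ends with a level of at least $\theta_{j+1}(b)$ in any case. The next walk therefore reaches $N$ in the same way and again makes a deduction there. By induction, all later anchors lie in the subtree of $\beta(N)$, contrary to the choice of $N$.

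Consequently, all offers have level at most $j$. Then no escape occurs, since its anchor would be a proper ancestor of $N$. So $x$ never decreases from round to round. It is bounded, because the offers are not terminal. Hence, there are only finitely many gifts, and eventually all replies are passes. Their anchors are winning nodes below $N$, and so lie in the subtree of $\alpha(N)$. This again contradicts the choice of $N$.

Therefore, $N$ is winning, and it is not a leaf because it lies on a branch. If it were the anchor only finitely often, its pointer would eventually be constant, and all later anchors would lie in the subtree of one child. So $N$ is the anchor infinitely often. Each time, the displayed set is not contained in the child that the pointer indicates, and the pointer advances. Thus, the set of colors seen infinitely often is contained in $N$ but in none of its children. By (Z1), it is winning.
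\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:count}]
We may assume that $r(Y)>0$, as final modes have positive prices. We define a memoryless strategy $\tau$ for \po{} that displays only nodes on the branch of $b$. Its reply to an offer $o'=(i,b')$ has one of four types.
\begin{enumerate}
\item If $o'=o$, it displays $Y$. This is a gift.
\item If $i>j$ and $Y_j(b')=Y$, it displays $X_j(b)$. This is an escape. (If $Y$ is the root, the reply is arbitrary.)
\item If $o'$ has a mode that is a proper ancestor of $Y$, it displays this mode. This is a gift.
\item Otherwise, $b'\neq b$, and we claim that the last common node of the two branches is winning. If it were a losing node $Y_l(b)$, one branch would continue to its $\alpha$-child and the other to its $\beta$-child. Then $j\leq l<i$ or $i\leq l<j$, and the reply would have type (2) or~(3). So the last common node is some $X_l(b)$, and $\tau$ displays $Y_l(b)$. By (Z2), the anchor is $X_l(b)$, so this is a pass or an escape.
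\end{enumerate}
Consider the unique play from $\hub$ that is consistent with $g$ and $\tau$. In this play, each pair of a state and a memory value determines the next pair.

\smallskip\noindent\textbf{Case 1: $Y$ is the root.}
Then we are in variant~A, the root is losing, and the initial credit is $0$. Until the play visits $\pay$, all offers have level $0$, and all replies have type (1) or~(4). The sets displayed by these replies are losing and form a chain. Since $g$ wins, the play must therefore visit $\pay$. No pair repeats before the first such visit, and the energy level at this visit is at least $D$. Hence, $o$ has been entered from $\hub$ at least $D$ times, with distinct memory values in $\hub$. The second claim does not apply, because the root is not final.

\smallskip\noindent\textbf{Case 2: $Y$ has a parent $X=X_j(b)$.}
The play eventually repeats a simple cycle $\Gamma$ of pairs. Since $g$ wins, $\Gamma$ has a non-negative weight, so it contains an offer, and the union of the sets displayed on $\Gamma$ is winning. These sets form a chain, and all of them except $X$ are losing. Hence, the largest of them is $X$. It follows that $\Gamma$ contains a reply of type~(2), no reply of type~(3), and replies of type~(4) only with $l\geq j$. In particular, all gifts on $\Gamma$ are replies to $o$, and all anchors on $\Gamma$ lie in the subtree of $X$. We record one consequence:
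\begin{enumerate}
\item[($*$)] In variant~C, and in variant~A with $j\geq1$, no reply on $\Gamma$ leads to $\pay$. Thus, $\Gamma$ visits $\hub$ between any two consecutive offers.
\end{enumerate}

Each occurrence of $o$ on $\Gamma$ is the first offer after some visit to $\hub$. This is clear if $o$ is near, and follows from ($*$) if $o$ is far. As $\Gamma$ is simple, $|Q(o)|$ is at least the number $a$ of gifts on $\Gamma$.

The weight of $\Gamma$ is $a-tD$, where $t$ is the number of visits to $\pay$ minus the number of visits to $\refund$. Hence,
\[|Q(o)|\geq a\geq tD.\]
Every visit to $\pay$ is followed by a move from $\gate$, either to $\hub$ or to a far offer. The visits to $\refund$ correspond to the far offers that are answered by a gift or a pass. Therefore, $t=t_1+t_2$, where $t_1$ counts the moves from $\gate$ to $\hub$, and $t_2$ counts the far offers that are answered by an escape.

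We show that $t\geq r(Y)$. Recall that $\Gamma$ contains an escape of type~(2). In variant~A, it answers a far offer. The same holds in variant~C, where $r(Y)>0$ means that $Y$ is final. In variant~B, it leads to $\pay$, and there is no refund. In all variants, $t\geq1$.

Now let $r(Y)=2$. Then either we are in variant~A and $j=0$, or we are in variant~B and $Y$ is final. In both situations, $o$ is near and the escape of type~(2) answers a far offer, so $t_2\geq1$. Since $a\geq D\geq1$, the cycle $\Gamma$ contains $o$, and thus visits $\hub$. Moreover, $\tau$ answers every far offer by an escape that leads to $\pay$. In variant~B, this holds because far offers are terminal. In variant~A, the reply has type~(2), or type~(4) with $l=0$, and so it is anchored at the root. Hence, after a far offer, the play can return to $\hub$ only from $\gate$. This gives $t_1\geq1$ and $t\geq2$, which completes the proof of the first claim.

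For the second claim, let $Y$ be final, in variant~A or~C. The only offer with a reply of type~(2) is $\bar o$, so $\bar o$ occurs on $\Gamma$. If $Q(\bar o)\neq\emptyset$, we are done. Otherwise, $\Gamma$ reaches $\bar o$ from the preceding offer without visiting $\hub$. By ($*$), we are in variant~A with $j=0$. Hence $r(Y)=2$, and as shown above, $\Gamma$ visits $\hub$ and $t_1\geq1$. The preceding offer is answered by an escape, so it has a positive level and is far. It occupies a different position on $\Gamma$ than this occurrence of $\bar o$, because $\Gamma$ visits $\hub$. Therefore, $t_2\geq2$, and $|Q(o)|\geq3D\geq r(Y)D+1$.
\end{proof}

\end{document}
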